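# The Radius of Ruling Sets with Little or No Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Konrad, Pemmaraju, Riaz, and Robinson (DISC 2019) remarked that two parties who split the vertices of a graph can compute a 2-ruling set without communicating. This paper asks what radius more than two parties can reach in silence, and how many messages a smaller radius costs.

In the $k$-machine model with $2\le k\le n$, we show that the least $\beta$ for which a $\beta$-ruling set can be computed with high probability and no communication is $\Theta(\min\{k,\ \log n/\log(2\log n/\log k)\})$. For large $n$ it is exactly $k$ when $k\le \log n/(10\log\log n)$.

In the KT1 network model with shared randomness, we determine the trade-off between radius and messages up to factors $n^{o(1)}$. Let the error probability be a constant in $(0,1/2]$, and let $\beta=\lfloor c\log_2 n\rfloor$ for a fixed $c>0$. If $c>1/2$, no messages are needed. If $c<1/2$, the message complexity is
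$$n^{1\pm o(1)}\left(\frac{1+\sqrt{1-2^{2-1/c}}}{2}\right)^{\beta}.$$
As $c$ grows, the complexity thus falls from $n$ to $\sqrt n$ and then drops to zero.

The upper bounds rest on a sharp estimate for the distance to the nearest local minimum of random ranks in an arbitrary graph. The lower bounds rest on an extension of Rédei's theorem on tournaments from paths to chains of cliques.

# 1 Introduction

A *$\beta$-ruling set* of a graph is an independent set that has a member within $\beta$ hops of every vertex. We call $\beta$ the *radius*. Radius 1 gives a maximal independent set (MIS), and a larger radius makes the problem easier. Konrad, Pemmaraju, Riaz, and Robinson [10] quantified this in the $k$-machine model with an algorithm that takes $\tilde O(\beta n\Delta^{1/\beta}/k^2)$ rounds on graphs of maximum degree $\Delta$. This bound never falls below $n/k^2$, however large $\beta$ is.

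The same paper observes that its MIS lower bound does not extend to 2-ruling sets, because two parties can compute a 2-ruling set with no communication. We take this obstacle as our subject.

> *What is the smallest radius that can be achieved with no communication, and how much communication does each smaller radius require?*

Throughout, graphs have vertex set $[n]$ and need not be connected. The number $n$ is known and sufficiently large, $\log$ is to base 2, and *whp* means with probability at least $1-1/n$. The notation $\tilde O$ hides polylogarithmic factors.

**The $k$-machine model**

In this model [9], each vertex is hosted by one of the machines $1,\dots,k$, chosen independently and uniformly. A machine knows its vertices, their neighbors, and the hosts of those neighbors. It must decide which of its own vertices join the output. In one round, each pair of machines can exchange $\mathrm{polylog}(n)$ bits.

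An algorithm is *silent* if it sends no messages. We write $\beta_0(n,k)$ for the least $\beta$ such that some silent algorithm outputs a $\beta$-ruling set whp on every $n$-vertex graph.

**The KT1 network model**

Here each vertex is its own processor and initially knows the identifiers of its neighbors [4]. All vertices start together and exchange $O(\log n)$-bit messages along edges in synchronous rounds. Unless stated otherwise, the vertices share a random string, which plays the role of the random partition above.

We write $M(n,\beta,\delta)$ for the least $M$ such that some algorithm, on every $n$-vertex graph and with probability at least $1-\delta$, halts with a $\beta$-ruling set after sending at most $M$ messages.

## 1.1 Main Contributions

**The silent radius of $k$ machines.** For $2\le k\le n$ we prove (Theorems 5 and 13) that
$$\beta_0(n,k)=\Theta(\min\{k,\tau\}),\qquad\text{where}\quad \tau=\frac{\ln n}{\ln (2y)},\quad y=\frac{\ln n}{\ln k}. \tag{1}$$
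Moreover, $\beta_0(n,k)=k$ for $k\le\log n/(10\log\log n)$. Each additional machine therefore costs exactly one hop at first. The radius then stays at $\Theta(\log n/\log\log n)$ while $k$ is polylogarithmic, and reaches $\Theta(\log n)$ when $k$ is polynomial in $n$.

**The trade-off between radius and messages.** Fix $c>0$, let $1/n\le\delta\le1/2$, and put $\beta=\lfloor c\log(n/\delta)\rfloor$. In the KT1 model with shared randomness we prove (Theorems 7 and 11) that
$$M(n,\beta,\delta)=\begin{cases} n^{1\pm o(1)}\rho_c^{-\beta} & \text{if } c<1/2,\\ 0&\text{if } c>1/2,\end{cases}\qquad\text{where}\quad \rho_c=\frac{2}{1+\sqrt{1-2^{2-1/c}}}. \tag{2}$$
So the silent radius is $(\frac12+o(1))\log n$ for constant error, and $(1+o(1))\log n$ for error $1/n$. One iteration of Luby's algorithm attains both values.

The upper bound in (2) takes $O(\log n)$ rounds. The lower bound allows any number of rounds, and messages of any length between any two vertices. Shared randomness is essential: with private coins, every polylogarithmic radius needs $n/\mathrm{polylog}(n)$ messages (Proposition 12).

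The algorithm also runs in the $k$-machine model with shared randomness, in $n^{1+o(1)}\rho_c^{-\beta}/k^2+\tilde O(1)$ rounds (Corollary 8). We do not prove a matching round lower bound in that model.

**Local minima and tournaments.** Formula (2) comes from the function
$$\psi(\rho)=\frac{\rho-1}{\rho^2},\qquad \rho\ge1,$$
which increases on $[1,2]$ and has maximum $\psi(2)=1/4$. Consider a chain of cliques whose sizes grow by a factor $\rho$, and give its vertices random ranks. The first $\beta$ cliques contain no local minimum with probability about $(1-1/\rho)^\beta$. A graph has room for about $n/\rho^\beta$ such chains, so about $n\psi(\rho)^\beta$ of them fail. This number crosses $\delta$ at $\rho_c$, the root of $\psi(\rho)=2^{-1/c}$ in $(1,2)$. Equivalently, $\rho_c$ is the Catalan generating function evaluated at $2^{-1/c}$, and $c=1/2$ corresponds to its singularity.

Two results turn this calculation into a proof. Theorem 1 shows that no graph is substantially worse than disjoint chains, even though balls may overlap. Lemmas 9 and 10 show that no local rule does substantially better on chains than choosing local minima.

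## 1.2 Related Work

Apart from [10], the closest work is by Pai, Pandurangan, Pemmaraju, Riaz, and Robinson [13]. They compute a 2-ruling set whp with $O(n\log^2n)$ messages. They also prove an $\Omega(n)$ lower bound for constant radius, when vertices have private coins and do not know their neighbors' identifiers. Letting $c\to0$ in (2) shows that their algorithm is optimal up to $n^{o(1)}$ for every radius $2\le\beta=o(\log n)$, even in KT1 with shared randomness. Pai, Pandurangan, Pemmaraju, and Robinson [14] study the message complexity of MIS and coloring in KT1.

Ruling sets have also been studied in the LOCAL model [5, 6], in massively parallel computation [7], and in streams [3]. We are not aware of an earlier determination of the silent radius, or of a trade-off at sublinear message complexity.

Several of our ingredients are classical. Selecting local minima is the basic step of Luby's algorithm [11]; see also [1]. It is folklore that descending along random ranks ends after $O(\log n)$ steps. The underlying fact about records, which we use in Claim 4, also underlies Cohen's least-element lists [8]. Extracting an edge orientation from a randomized local rule is a round-elimination step in the spirit of Naor [12]. Alon and Feldheim [2] used Chvátal's theorem on monochromatic directed paths to force long runs in sliding-window processes, which is analogous to our argument in the case of paths. Lemma 9 extends the insertion proof of Rédei's theorem [15] that every tournament has a Hamiltonian path.

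# 2 Ruling Sets via Local Minima

## 2.1 The distance to the nearest local minimum

Give each vertex $v$ an independent uniform *rank* $r(v)\in[0,1]$. A *local minimum* is a vertex whose rank is smaller than that of every neighbor. Given a threshold $p\in[0,1]$, a *seed* is a vertex that is a local minimum or has rank at most $p$.

Let $B(v,i)$ be the ball of radius $i$ around $v$, and put $a=\lceil(\ln n)^{2/3}\rceil$.

▶ **Theorem 1.** *Let $1\le t\le10\ln n$ be an integer, and let $\gamma=\min\{2,(4\ln n/p)^{1/t}\}$, with $\gamma=2$ if $p=0$. In every $n$-vertex graph, the probability that some vertex has no seed within distance $t+4a$ is at most*
$$2n^{-3}+n^{1+o(1)}\psi(\gamma)^t.$$
*The $o(1)$ term depends only on $n$.*

**Proof.** Call a vertex set *separated* if its pairwise distances exceed $2a$. Let $Q=\lceil4n^{1/a}\ln n\rceil$. A vertex $v$ is *thick* if $B(v,t+3a)$ contains a separated set of size $Q$, and *thin* otherwise.

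▷ **Claim 2.** A thick vertex has a local minimum within distance $t+4a$, except with probability $n^{-4}$.

**Proof.** For any vertex $x$ we have $|B(x,a)|\le n$. Hence some $0\le i<a$ satisfies $|B(x,i)|/|B(x,i+1)|\ge n^{-1/a}$. With at least this probability, the smallest-ranked vertex of $B(x,i+1)$ lies in $B(x,i)$, and it is then a local minimum. This event depends only on the ranks in $B(x,a)$. For $Q$ separated vertices the events are therefore independent, and all of them fail with probability at most $(1-n^{-1/a})^Q\le n^{-4}$. ◀

Let $X$ be a maximal separated set of thin vertices. Every thin vertex is within distance $2a$ of $X$. The key point is that the balls around $X$ overlap very little.

▷ **Claim 3.** $\sum_{x\in X}|B(x,t)|\le nQ^{\lceil t/a\rceil}=n^{1+o(1)}$.

**Proof.** It suffices to show that $|X\cap B(u,t)|\le Q^{\lceil t/a\rceil}$ for every vertex $u$. Choose a shortest path from $u$ to each member of $X\cap B(u,t)$, and let $Y$ be the union of these paths. Put $Y_j=Y\cap B(u,ja)$, and let $f_j$ be the largest size of a separated subset of $Y_j$. Then $f_0\le1$.

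Let $S$ be a maximal separated subset of $Y_j$. Walking back along its path, each vertex of $Y_{j+1}$ reaches $Y_j$ within $a$ steps. So the balls $B(z,3a)$ with $z\in S$ cover $Y_{j+1}$. Each $z\in S$ is within distance $t$ of a thin vertex $x$. Hence $B(z,3a)\subseteq B(x,t+3a)$ contains no separated set of size $Q$. It follows that $f_{j+1}\le Qf_j$.

The set $X\cap B(u,t)$ is a separated subset of $Y_{\lceil t/a\rceil}$, which proves the inequality. Finally, both $\ln Q$ and $\lceil t/a\rceil$ are $O((\ln n)^{1/3})$. ◀

▷ **Claim 4.** For every vertex $x$, the ball $B(x,t)$ contains no seed with probability at most $n^{-4}+|B(x,t)|\,\psi(\gamma)^t$.

**Proof.** Put $n_i=|B(x,i)|$. If $pn_t>4\ln n$, the ball contains a rank at most $p$ except with probability $n^{-4}$. So assume $pn_t\le4\ln n$.

If the ball contains no local minimum, then for each $i=1,\dots,t$ the smallest-ranked vertex of $B(x,i)$ lies outside $B(x,i-1)$. The $i$-th of these events has probability $1-n_{i-1}/n_i$. It is independent of the relative order of the ranks in $B(x,i-1)$, and that order determines all earlier events. Applying the AM–GM inequality twice, the probability that all $t$ events occur is
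$$\prod_{i=1}^t\Big(1-\frac{n_{i-1}}{n_i}\Big)\le\big(1-n_t^{-1/t}\big)^t=n_t\,\psi\big(n_t^{1/t}\big)^t\le n_t\,\psi(\gamma)^t .$$
◀

The theorem follows by summing Claim 2 over the thick vertices, summing Claim 4 over $X$, and applying Claim 3. ◀

## 2.2 A silent algorithm for the $k$-machine model

---

**Algorithm 1:** SILENTRULINGSET, code for machine $i$

1. Call a hosted vertex *eligible* if it has no neighbor on a machine $j<i$.
2. Output an MIS of the subgraph induced by the eligible vertices hosted on machine $i$.

---

▶ **Theorem 5.** *Let $2\le k\le n$, and let $\tau$ be as in (1). Algorithm 1 always outputs a $k$-ruling set. Its radius is $O(\tau)$ whp. For every fixed $\varepsilon>0$, its radius is also at most $(1+\varepsilon)\log n$ whp.*

**Proof.** Of two adjacent vertices on different machines, at most one is eligible. So the output is independent. From any vertex, at most $k-1$ steps to lower-numbered machines lead to an eligible vertex, and that vertex is within one hop of the output. This proves the first statement.

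For the analysis only, give each vertex on machine $i$ a uniform rank in $((i-1)/k,\,i/k]$. These ranks are independent and uniform in $[0,1]$. With $p=1/k$, every seed is eligible. So Theorem 1 bounds the probability that the radius exceeds $t+4a+1$.

For the second statement, note that $\tau=\Omega(\log n/\log\log n)$, so $a=o(\tau)$. We may assume $k\ge\tau$, which gives $4k\ln n\le k^3$. Take $t=\lceil6\tau\rceil\le 10\ln n$. Then
$$\psi(\gamma)\le\ln\gamma\le\frac{3\ln k}{6\tau}=\frac{\ln(2y)}{2y}\le(2y)^{-1/2}.$$
Hence $\psi(\gamma)^t\le n^{-3}$, and the failure probability is at most $n^{-2+o(1)}$.

For the last statement, assume $\varepsilon\le1$, take $t=\lceil(1+\varepsilon/2)\log n\rceil$, and use $\psi\le1/4$. ◀

## 2.3 An algorithm with sublinear message complexity

To go below the silent radius, we let the vertices of small rank communicate. We use the standard guarantee for Luby's algorithm [11]. In each iteration, the undecided vertices draw random values, the local minima join, and their neighbors drop out. On a graph with at most $n$ vertices, $O(\log n)$ iterations produce an MIS with probability at least $1-n^{-3}$.

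---

**Algorithm 2:** THRESHOLDRULINGSET$(p)$

1. Each vertex reads its own rank and its neighbors' ranks from the shared random string.
2. A vertex of rank greater than $p$ joins the output if and only if it is a local minimum.
3. A vertex is *active* if it has rank at most $p$ and at most $\ln^2n$ neighbors of smaller rank. Each active vertex notifies those neighbors, and the active ones reply.
4. The active vertices run $O(\log n)$ iterations of Luby's algorithm on the subgraph they induce. The resulting set joins the output.

---

▶ **Lemma 6.** *With probability $1-O(n^{-3})$, the output of Algorithm 2 is independent and every seed is within distance $O(\log n/\log\log n)$ of it.*

**Proof.** Assume Step 4 produces an MIS. No two local minima are adjacent, and a local minimum of rank greater than $p$ has no active neighbor. So the output is independent. It contains all seeds of rank greater than $p$, and it is within one hop of every active vertex.

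For a vertex $v$, condition on $r(v)$ and on the set of its neighbors of smaller rank. Their ranks are independent and uniform in $[0,r(v)]$. If there are more than $\ln^2n$ of them, one has rank at most $5r(v)/\ln n$, except with probability $n^{-5}$. Also, all ranks are at least $n^{-4}$, except with probability $n^{-3}$.

Outside these events, start at any vertex of rank at most $p$ and repeatedly move to the smallest-ranked neighbor. An active vertex is reached within $4\ln n/\ln(\frac15\ln n)$ steps. ◀

▶ **Theorem 7.** *Fix $c>0$, let $1/n\le\delta\le1/2$, and let $\beta=\lfloor c\log(n/\delta)\rfloor$. If $c>1/2$, then $M(n,\beta,\delta)=0$. If $c<1/2$, then $M(n,\beta,\delta)\le n^{1+o(1)}\rho_c^{-\beta}$, and $O(\log n)$ rounds suffice.*

**Proof.** Suppose $c>1/2$. We may assume $c\le1$. Output the local minima, which takes no messages. By Theorem 1 with $p=0$ and $t=\beta-4a$, the failure probability is at most
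$$2n^{-3}+n^{1+o(1)}4^{-\beta}\le2n^{-3}+\delta\, n^{1-2c+o(1)}\le\delta .$$

Suppose $c<1/2$. Fix $\rho\in(1,\rho_c)$, so that $\psi(\rho)=2^{-(1+\varepsilon)/c}$ for some $\varepsilon>0$. Choose $t=\beta-o(\log n)$ such that $t+4a$ plus the distance in Lemma 6 is at most $\beta$. Run Algorithm 2 with $p=4\ln n/\rho^t$, which gives $\gamma=\rho$. By Theorem 1 and Lemma 6, the output is a $\beta$-ruling set except with probability
$$O(n^{-3})+n^{1+o(1)}(n/\delta)^{-1-\varepsilon}=o(\delta).$$

We have $np\ge n2^{-\beta}\ge n^{1-2c}$. By a Chernoff bound, at most $2np$ vertices are active, except with probability $\exp(-n^{\Omega(1)})$. Messages then use at most $2np\ln^2n$ edges, and each edge carries $O(\log n)$ of them. The total is $n^{1+o(1)}\rho^{-\beta}$. Since $\rho$ can be arbitrarily close to $\rho_c$, the theorem follows. ◀

▶ **Corollary 8.** *Fix $c\in(0,1/2)$, let $\delta$ and $\beta$ be as in Theorem 7, and let $2\le k\le n$. In the $k$-machine model with shared randomness, a $\beta$-ruling set can be computed with probability at least $1-\delta$ in $n^{1+o(1)}\rho_c^{-\beta}/k^2+\tilde O(1)$ rounds.*

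**Proof.** Run Algorithm 2 with $p$ as above and with ranks independent of the partition. We aggregate messages as in the beeping simulation of [10]. Fix ranks for which at most $2np$ vertices are active.

Let $T_i$ be the set of smaller-ranked neighbors of the active vertices on machine $i$. By a Chernoff bound, $|T_i|=\tilde O(np/k+1)$. Given the vertices of machine $i$, the other members of $T_i$ are placed independently and uniformly on the other machines. So each other machine hosts $\tilde O(np/k^2+1)$ of them. These bounds hold for all pairs of machines with probability $1-O(n^{-3})$.

In an iteration of Luby's algorithm, a vertex needs only the minimum of its undecided neighbors' values, and then the OR of their decisions to join. For each $u\in T_i$, machine $i$ sends the host of $u$ one such minimum or OR, taken over its own active vertices adjacent to $u$. It receives the state of $u$ in return. This serves every edge between active vertices in both directions, in $\tilde O(np/k^2+1)$ rounds per iteration. ◀

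# 3 Lower Bounds

We first prove a statement about tournaments. We then use it to defeat an arbitrary local rule on a single gadget, and finally apply the gadget in both models.

## 3.1 Rédei's theorem for chains of cliques

Let $s\ge2$, and let $\ell_1,\dots,\ell_s$ be positive integers. Put
$$b_i=\ell_1+\dots+\ell_i,\qquad b=b_s,\qquad\theta=\prod_{i=2}^s\frac{\ell_i}{b_i}.$$
Take $b$ positions, divided into *layers* of sizes $\ell_1,\dots,\ell_s$. An *arrangement* of a tournament on $b$ elements is a bijection from the elements to the positions. An element is a *local winner* if it beats every other element in its own layer and in the adjacent layers.

▶ **Lemma 9.** *For every tournament on $b$ elements, there is a randomized sorting procedure on arrangements with the following properties.*

1. *Its output has no local winner in layers $1,\dots,s-1$.*
2. *At most $s-1$ of the original members of layer 1 leave that layer.*
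3. *On a uniformly random input, each output has probability at most $\theta^{-1}/b!$.*

In particular, at least a $\theta$ fraction of all arrangements satisfy Property 1. When every $\ell_i$ is 1, this is Rédei's theorem.

**Proof.** The procedure has steps $i=2,\dots,s$. In step $i$, pick a uniformly random element $z$ of layer $i$. While there is a local winner in the layer just before the current layer of $z$, swap $z$ with it. This is well defined, because a layer has at most one local winner. Each step makes at most one swap involving layer 1, which gives Property 2.

Suppose $z$ ends step $i$ in layer $j$. For $j\le r<i$, let $w_r$ be the element moved from layer $r$ to layer $r+1$. At the time of that swap, $w_r$ beats every other element of layers $r-1$, $r$, and $r+1$. Later swaps in this step do not touch layer $r+1$, and they can bring into layer $r$ only an element of layer $r-1$. So at the end of the step,
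$$w_r\text{ beats all of layer }r\text{ and all other elements of layer }r+1.\tag{3}$$

We show by induction that after step $i$ there is no local winner in layers $1,\dots,i-1$. Layers $j,\dots,i-1$ have none by (3). Layer $j-1$, if it exists, has none by the stopping rule. Layers $1,\dots,j-2$ had none before the step, and neither they nor their adjacent layers have changed. This proves Property 1.

Given the result of step $i$ and the element $z$, the step can be undone. Indeed, $j$ is the layer of $z$, and by (3), $w_r$ is the unique element of layer $r+1$ that beats the rest of that layer. Since $z$ lies in the first $i$ layers, each result arises from at most $b_i$ pairs consisting of an arrangement and a choice of $z$. Each choice has probability $1/\ell_i$. So step $i$ multiplies the largest probability of an arrangement by at most $b_i/\ell_i$, which proves Property 3. ◀

For $\rho>1$, we will use the *geometric* layer sizes $\ell_i=\lceil s\rho^i\rceil$. They satisfy
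$$b_i\le i+\frac{s\rho(\rho^i-1)}{\rho-1}\le\frac{s\rho^{i+1}}{\rho-1},\qquad\text{and hence}\qquad\theta\ge(1-1/\rho)^s.\tag{4}$$

## 3.2 A lower bound for a single gadget

A *rule* on a vertex set $U$ tells each vertex $v$, as a function of $v$ and its closed neighborhood, to *join*, to *stay out*, or to *object*. Objecting will model sending a message. The rule *faults* on a graph if some vertex objects or two adjacent vertices join.

A rule that rarely faults approximately defines a tournament, to which we apply Lemma 9. The difficulty is that sorting can magnify the approximation error by $\theta^{-1}$, which is polynomial in $n$ for a chain of logarithmic length. We therefore cut the chain into short segments and sort each separately, moving whole blocks of vertices. Any one neighborhood then sees only two segments.

**The lower bound gadget**

The gadget has $h\ge1$ consecutive *segments*, each consisting of $s$ layers. If $h\ge2$, we require $\ell_1\ge s$. Put $R=4hb\ell_1$.

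Layer $i$ of segment $\sigma$ consists of $\ell_i$ *blocks*, each an ordered tuple of $R^{\sigma-1}$ positions. For $\sigma\ge2$, each block is cut into $R$ consecutive *sub-blocks* of size $R^{\sigma-2}$. Two positions are adjacent if their layers are equal or consecutive in the sequence of all $hs$ layers. The number of positions is
$$g=b(1+R+\dots+R^{h-1})\le R^h .$$
Let $d_{\sigma,i}$ be the size of the closed neighborhood of a position in layer $i$ of segment $\sigma$. Since $s\ge2$, we have $d_{\sigma,i}\ge2R^{\sigma-1}$.

For a set $U$ of $g$ vertices, the distribution $\mathcal G$ produces each of the following with probability $1/2$.

- **A chain.** Place $U$ on the positions uniformly at random.
- **A test graph.** Choose $\sigma\in[h]$ uniformly, and choose uniformly random disjoint sets $A,B\subseteq U$ of size $R^{\sigma-1}$. Draw $W$ by choosing $i\in[s]$ uniformly and then a uniformly random superset of $A\cup B$ of size $d_{\sigma,i}$. Draw $W'$ independently in the same way. Connect each vertex of $A$ to the rest of $W$, and each vertex of $B$ to the rest of $W'$.

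In a test graph, the vertices of $A$ have closed neighborhood $W$, and those of $B$ have closed neighborhood $W'$.

A sample from $\mathcal G$ is *deserted* if it is a chain, no vertex objects, and no vertex outside the last of the $hs$ layers joins. The first layer is then at distance at least $hs-1$ from every vertex that joins.

▶ **Lemma 10.** *Let $\Lambda=10h^3b^5\theta^{-2}$. If a rule faults with probability $\eta$ under $\mathcal G$, then*
$$\Pr_{\mathcal G}[\text{deserted}]\ge\tfrac12\theta^h\Big(\tfrac34-\Lambda\sqrt\eta\Big).$$
*In particular, this probability is at least $\theta^h/4$ if $\eta\le1/(16\Lambda^2)$. The same holds for a random rule that is independent of the sample.*

**Proof.** The bound is convex in $\eta$, so it suffices to consider a fixed rule.

*The tournaments.* Fix $\sigma$. For disjoint sets $A,B$ of size $R^{\sigma-1}$, draw $W$ as in a test graph. Let $\pi(A,B)$ be the probability that some vertex of $A$ joins when its closed neighborhood is $W$. Since $W$ and $W'$ are independent given $A$ and $B$, and since $A$ is completely joined to $B$,
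$$\mathbf E[\pi(A,B)\pi(B,A)]\le2h\eta .$$
Orient each pair so that $\pi(A,B)\le\pi(B,A)$ whenever $B$ beats $A$. Then
$$\mathbf E\big[\pi(A,B)\,\mathbf 1\{B\text{ beats }A\}\big]\le\mathbf E\sqrt{\pi(A,B)\pi(B,A)}\le\sqrt{2h\eta}.\tag{5}$$

*Exceptions.* Let $X$ be a block of segment $\sigma$. Let $Y$ be adjacent to $X$, and be either another block of segment $\sigma$ or a sub-block in the first layer of segment $\sigma+1$. There are at most $hb(b+\ell_1R)\le5h^2b^4$ such pairs. An *upset* at $(X,Y)$ is the event that some vertex placed on $X$ joins, although the set placed on $Y$ beats the set placed on $X$.

In a uniform placement, these two sets and the closed neighborhood of $X$ are distributed as $(A,B,W)$ conditioned on one value of $i$. By (5), an upset has probability at most $s\sqrt{2h\eta}$. For each layer, the event that one of its vertices objects has probability at most $2\eta$.

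Call the upsets and these layer events *exceptions*. Since $s\le b$, their probabilities sum to at most
$$5h^2b^4s\sqrt{2h\eta}+2hs\eta\le10h^3b^5\sqrt\eta .$$
Each exception is determined by the contents of at most two segments.

*Sorting.* Start from a uniform placement. Apply Lemma 9 independently in each segment, treating the tuples placed on its blocks as the elements of the tournament. Given the collection of tuples in each segment, the initial arrangements are independent and uniform. Property 3 therefore has two consequences.

- The sorted placement has density at most $\theta^{-h}$ with respect to the uniform placement.
- Its restriction to any two segments has density at most $\theta^{-2}$ with respect to the corresponding uniform restriction.

By the second consequence, the sorted placement has an exception with probability at most $\Lambda\sqrt\eta$.

*Junctions.* In the initial placement, consider a block of a segment $\sigma<h$ and a block in the first layer of segment $\sigma+1$. The former and the $R$ sub-blocks of the latter hold $R+1$ exchangeable sets. So the former beats all $R$ sub-blocks with probability at most $1/(R+1)$. There are at most $hb\ell_1=R/4$ such pairs of blocks. With probability at least $3/4$, this happens for none of them.

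Assume it happens for none. By Property 2 and $\ell_1\ge s$, the first layer of each segment $\sigma+1$ keeps one of its original tuples. After sorting, every block in the last layer of a segment $\sigma<h$ is therefore beaten by an adjacent sub-block. By Property 1, every block in layers $1,\dots,s-1$ of a segment is beaten by an adjacent block. If there is also no exception, the chain is deserted.

Thus the sorted placement is deserted with probability at least $3/4-\Lambda\sqrt\eta$. Passing back to the uniform placement loses a factor of at most $\theta^{-h}$, and $\mathcal G$ produces a chain with probability $1/2$. ◀

## 3.3 A message lower bound for multiple gadgets

We will use the following consequence of Chebyshev's inequality. If $Z$ is a sum of independent indicators, then
$$\Pr[Z\le2M]\ge\tfrac12\quad\Longrightarrow\quad\mathbf E[Z]\le4M+16.\tag{6}$$
Indeed, otherwise $\Pr[Z\le2M]\le\Pr[Z\le\mathbf E[Z]/2]\le4/\mathbf E[Z]<1/4$.

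▶ **Theorem 11.** *Fix $c\in(0,1/2)$, let $1/n\le\delta\le1/2$, and let $\beta=\lfloor c\log(n/\delta)\rfloor$. Then $M(n,\beta,\delta)\ge n^{1-o(1)}\rho_c^{-\beta}$. This holds for any number of rounds, even if any two vertices may exchange messages of any length.*

**Proof.** Fix $\rho\in(\rho_c,2)$, so that $\psi(\rho)=2^{-(1-\varepsilon)/c}$ for some $\varepsilon>0$. Use geometric layer sizes with $s=\lceil\sqrt\beta\rceil$ and $h=\lceil(\beta+2)/s\rceil$. Then $\beta+2\le hs\le\beta+O(\sqrt\beta)$. By (4), $R=O(hs^2\rho^s)$, and so
$$g\le n^{o(1)}\rho^\beta,\qquad\theta^h\ge n^{-o(1)}(1-1/\rho)^\beta,\qquad\Lambda=n^{o(1)}.$$
Put $m=\lfloor n/g\rfloor$. Then $m\ge n^{1-o(1)}\rho^{-\beta}\ge n^{1-2c-o(1)}$, and
$$m\theta^h\ge n^{1-o(1)}\psi(\rho)^\beta\ge\delta\,n^{\varepsilon-o(1)}.\tag{7}$$

Fix $m$ disjoint *pools* of $g$ vertices. Draw the graph on each pool independently from $\mathcal G$, and leave the remaining vertices isolated. Suppose that an algorithm succeeds with probability at least $1-\delta$ using at most $M\le m/(200\Lambda^2)$ messages. Fix its coins so that it still succeeds with probability at least $1-\delta$ on this random input.

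The *default run* of a vertex is its run when it receives no messages. Say that the vertex objects if this run sends a message or never halts. Otherwise it joins or stays out according to its output. This defines a rule on every pool. A pool is *touched* if one of its vertices sends or receives a message in the actual execution. A successful execution touches at most $2M$ pools, and all vertices of untouched pools follow their default runs.

*Most pools rarely fault.* Let $\eta_j$ be the fault probability of pool $j$. A successful execution touches every pool on which the rule faults. Faults in different pools are independent, so (6) gives
$$\sum_j\eta_j\le4M+16\le\frac m{32\Lambda^2}.$$
Hence at least $m/2$ pools have $\eta_j\le1/(16\Lambda^2)$. Call them *good*. By Lemma 10, a good pool is deserted with probability at least $\theta^h/4$.

*The algorithm cannot find the deserted pools.* Call a pool *quiet* if none of its vertices objects. Reveal which pools are quiet, and reveal the samples on all other pools. Now simulate the execution, revealing a pool when a message is first sent to it. Stop if more than $M$ messages are sent.

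An unrevealed pool is quiet and has received nothing, so it has sent nothing. The simulation therefore uses only the revealed samples. Conditioned on its outcome, the unrevealed pools are independent, and each is distributed as $\mathcal G$ conditioned on being quiet. This conditioning cannot decrease the probability of being deserted, because deserted pools are quiet.

If the outcome is compatible with success, every revealed pool is touched. So at most $2M\le m/4$ pools are revealed, and at least $m/4$ good pools are not. If one of these is deserted, its first layer is at distance at least $hs-1>\beta$ from the output. Therefore
$$1-\delta\le(1-\theta^h/4)^{m/4}\le\exp(-m\theta^h/16).$$
This gives $m\theta^h\le32\delta$, contradicting (7).

Hence more than $m/(200\Lambda^2)\ge n^{1-o(1)}\rho^{-\beta}$ messages are needed. Since $\rho$ can be arbitrarily close to $\rho_c$, the theorem follows. ◀

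Without shared randomness, the adversary can sort the graph in advance.

▶ **Proposition 12.** *In the KT1 model with private coins only, computing a $\beta$-ruling set with probability at least $1/2$ requires $\Omega(n/\beta^3)-O(1)$ messages.*

**Proof.** Take $\lfloor n/s\rfloor$ pools of $s=\beta+2$ vertices. For distinct $u,v$ in a pool, let $\pi(u,v)$ be the largest probability that $u$ joins in its default run, over all closed neighborhoods inside the pool that contain $u$ and $v$.

Suppose some pair has $\pi(u,v),\pi(v,u)\ge1/(2s)$. Use the test graph with $A=\{u\}$, $B=\{v\}$, and the maximizing neighborhoods. Both vertices join by default with probability at least $1/(4s^2)$.

Otherwise, orient every pair so that $\pi(u,v)<1/(2s)$ when $v$ beats $u$. By Rédei's theorem, there is a Hamiltonian path in which each vertex is beaten by the next. On this path, with probability at least $1/2$, none of the first $s-1$ vertices joins by default.

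In both cases, with probability at least $1/(4s^2)$ the default runs are such that the algorithm must touch the pool to succeed. These events are independent across pools. By (6), $\lfloor n/s\rfloor/(4s^2)\le4M+16$. ◀

## 3.4 Extension to the $k$-machine model

▶ **Theorem 13.** *For $2\le k\le n$, we have $\beta_0(n,k)=\Omega(\min\{k,\tau\})$. If $k\le\log n/(10\log\log n)$, then $\beta_0(n,k)=k$. The lower bounds hold even if the machines share randomness and know the whole partition.*

**Proof.** Consider a silent algorithm that outputs a $\beta$-ruling set whp. We use gadgets with $h=1$, so that $g=b$ and $\Lambda=10b^5\theta^{-2}$.

Draw the graph on a pool $U$ from $\mathcal G$. Let the rest of the graph be chosen independently, with no edges to $U$. Let $\mathcal E$ be the event that the vertices of $U$ lie on distinct machines. Fix a partition in $\mathcal E$, the coins, and the rest of the graph. The host of $v\in U$ then sees nothing of the sample except the neighborhood of $v$, so the algorithm acts on $U$ as a rule without objections.

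Conditioned on $\mathcal E$, we thus have a random rule that is independent of the sample and faults with probability at most $1/(n\Pr[\mathcal E])$. By Lemma 10,
$$16\Lambda^2\le n\Pr[\mathcal E]\quad\Longrightarrow\quad\Pr[\mathcal E\text{ and }U\text{ is deserted}]\ge\tfrac14\theta\Pr[\mathcal E].\tag{8}$$
If this last probability exceeds $1/n$, then $\beta\ge s-1$.

**Case 1: $k\ge(\ln n)^6$.** Use geometric layer sizes with $s=\lfloor\tau/30\rfloor$ and $\rho=k^{1/(20s)}$. Then $b\le2s^2k^{1/20}\le\sqrt k$, so $\Pr[\mathcal E]\ge1/2$. Since $20s\le\ln n$,
$$\frac1{1-1/\rho}=1+\frac1{\rho-1}\le1+\frac{20s}{\ln k}\le2y .$$
By (4), $\theta\ge(2y)^{-s}\ge n^{-1/30}$. Hence $\Lambda\le n^{1/4+1/15+o(1)}$, and (8) gives $\beta\ge s-1=\Omega(\tau)$.

**Case 2: $k<(\ln n)^6$.** Here $\tau=\Theta(\log n/\log\log n)$. Take
$$s=\min\Big\{k,\ \Big\lfloor\frac{\log n}{10\log\log n}\Big\rfloor\Big\},\qquad\ell_1=\dots=\ell_s=1,$$
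so that chains are paths and $s^s\le n^{1/10}$. We have $\theta=1/s!$, $\Pr[\mathcal E]\ge s!/s^s=n^{-o(1)}$, and $\Lambda\le n^{1/5+o(1)}$. So (8) applies and gives probability at least $q:=s^{-s}/4>1/n$. Hence $\beta\ge s-1=\Omega(\min\{k,\tau\})$.

**The exact value.** Suppose $k\le\log n/(10\log\log n)$, so that $s=k$ in Case 2. We gain one more hop. Take $m=\lceil2k/q\rceil$ disjoint pools with independent samples from $\mathcal G$. Let $Z$ count the pools that lie on distinct machines and are deserted. Since $\mathbf E[Z]\ge mq$ and $Z\le m$,
$$\Pr[Z>k]\ge(mq-k)/m\ge q/2 .$$
When $Z>k$, two of the counted paths have their last vertices on the same machine.

Modify the input by choosing two distinct pools uniformly at random and, if both samples are chains, adding an edge between their last vertices. The resulting graph is still independent of the partition. With probability at least $q/(2m^2)\ge n^{-3/10-o(1)}>1/n$, the chosen pools are two counted paths that end on the same machine.

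In that event, only one machine sees the new edge, and it hosts no other vertex of the two paths. So the first $k-1$ vertices of both paths still stay out. Either both ends of the new edge join, or the first vertex of one path is at distance at least $k$ from the output. Therefore $\beta\ge k$, and Theorem 5 gives equality. ◀

# 4 Future Work

1. Is Corollary 8 tight up to $n^{o(1)}$ when $k\ge\rho_c^\beta$? Our message lower bound relies on most gadgets being untouched, whereas one message from a machine can depend on many gadgets.
2. What is the leading constant of $\beta_0(n,k)$ for $k=n^{\Theta(1)}$? Matching the analysis of Algorithm 1 appears to require gadgets with more than $\sqrt k$ vertices, so that some machines host several vertices of one gadget.
3. How does the silent radius change if each vertex initially knows its neighborhood up to distance two? The bounds of [2] for sliding windows suggest a rapid decrease on paths.
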